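# Local and global Markov lengths coincide in noisy chains without extensive long-range order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mutual information (CMI) of a mixed state can vanish between distant sites and still be of order one between macroscopic regions. Chen's SSB–SWSSB tree behaves this way at its noiseless fixed point. Here we ask whether a finite local Markov length can coexist with long-range global CMI once noise is present. We consider quantum states in which every site has been reset with a fixed positive probability, as under depolarizing noise. We also assume no extensive long-range order, in a worst-case sense defined by an operator inequality. In one dimension we prove that the two-point, single-site and global Markov lengths of such states are equal, and that neither assumption can be dropped. In $d$ dimensions, under the same assumptions, two-point CMI decaying as $e^{-cr^d}$ forces the CMI across macroscopic buffers to vanish, and the exponent $d$ is optimal. The SSB–SWSSB tree has an infinite local Markov length at every flip probability $0<p<1/2$. Below its decoding threshold, its end-to-end CMI is $\exp[-\Theta(N^{\log_6 3})]$. In every $d\ge2$, by contrast, there are weakly noisy trees with zero local Markov length and long-range global CMI.

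## I. Introduction

The conditional mutual information $I(A:C|B)$ measures what a region $A$ reveals about a distant region $C$ beyond what the buffer $B$ already reveals. Its decay length, the Markov length, is a basic diagnostic of mixed-state phases [2]. A decay length must be measured in some geometry, however. One can take $A$ and $C$ to be two sites, or one site and everything far from it, or two macroscopic regions. When do these choices give the same length?

When the CMI vanishes exactly, the answer is known. The pairwise, local and global Markov properties are equivalent for strictly positive distributions [3] and for strictly positive density operators [4]. Approximate versions are harder to compare. For quantum Gibbs states in general dimension, the three properties were established one after another, each time starting from the Hamiltonian [5–7]. Out of equilibrium, the three geometries have been compared in particular models [8].

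Chen [1] recently asked whether a stable phase can be locally Markov without being globally Markov. The example given there is a classical version of the Bell tree [9,10]. It alternates the repetition rule of spontaneous symmetry breaking (SSB) with the parity rule of strong-to-weak symmetry breaking (SWSSB). At zero noise, this SSB–SWSSB tree has vanishing local CMI and global CMI equal to $\log2$.

The fixed point escapes the exact equivalence because it is not strictly positive. Spin-flip noise makes it strictly positive, and yet the global CMI survives weak noise. The local CMI must therefore become nonzero. How small can it stay? Can the whole phase, in this or any other model, have a finite local Markov length?

We answer these questions for general quantum states. Two notions enter, both defined in Sec. II. A family of states is *noisy* if each site satisfies a bound that any fixed amount of depolarizing noise guarantees. Its *order density* $\lambda$ is a worst-case cost, per site, of decoupling a block from the exterior of a larger block. Our main results are:

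(a) For every noisy family in one dimension with $\lambda=0$, the two-point, single-site and global Markov lengths are equal (Sec. III C). More generally, they can differ only if $\lambda$ times the two-point Markov length exceeds an explicit constant. Up to the value of that constant, this condition is optimal (Sec. V).

(b) For noisy families with $\lambda=0$ in $d$ dimensions, decay of the two-point CMI as $e^{-cr^d}$ rules out long-range CMI across macroscopic buffers (Sec. III D). Decay as $e^{-cr^{\theta}}$ does not, for any $\theta<d$ (Sec. IV).

(c) The SSB–SWSSB tree has infinite local Markov length for all $0<p<1/2$, and we find its exact stretching exponent below the decoding threshold. For every $d\ge2$, we construct trees with $\lambda=0$ whose local Markov length stays zero under weak spin-flip noise, while their CMI across a macroscopic shell is at least $\log2-o(1)$ (Sec. IV).

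The closest quantitative tools are inequalities that turn an operator lower bound on a state into a quasi-factorization of conditional relative entropy; see Sec. 4.2.5 of the review [11]. Applied site by site, such a bound loses a factor exponential in the size of the regions, which can overwhelm exponential decay. We make this factor subexponential when $\lambda=0$ by removing holes at all scales. The recursive removal of holes is borrowed from the uberholography construction of Pastawski and Preskill [12]. The underlying inequality rests on Kosaki's variational formula [13].

We conclude in Sec. VI. Two appendices contain the remaining proofs.

## II. Markov lengths, noise and long-range order

Fix an integer $b\ge2$. We consider a family of states $\rho=\rho_n$ on the cubes $V=\{1,\dots,L\}^d$, with $L=b^n$ and $N=L^d$. Each site has a finite-dimensional Hilbert space, and no constant below depends on its dimension. Distances are in the maximum norm, $\bar U=V\setminus U$, and logarithms are natural.

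The cubes of side $b^k$ that tile $V$ are the *level-$k$ blocks*. Each block of level $k+1$ has $m=b^d$ *children* of level $k$.

### A. Three Markov lengths

For disjoint regions write
$$
\mathcal I(A:C)=I\big(A:C\,\big|\,V\setminus(A\cup C)\big).
$$
This quantity is symmetric. By the chain rule and strong subadditivity (SSA), it can only grow when $A$ or $C$ is enlarged.

We take its supremum over all $n$ and all regions with $\operatorname{dist}(A,C)\ge r$ in three geometries:

- $\epsilon_{\rm pair}(r)$: both $A$ and $C$ are single sites.
- $\epsilon_{\rm loc}(r)$: $A$ is a single site and $C$ is arbitrary.
- $\epsilon_{\rm glob}(r)$, for $d=1$: $A$ is an interval of any length and $C$ is arbitrary.

The first two are versions of the local tripartition of Ref. [1], and the third includes its thin-buffer tripartition. In each case, the Markov length is the infimum of those $\xi>0$ for which $e^{r/\xi}\epsilon(r)$ is bounded on $r\geq1$. Clearly $\xi_{\rm pair}\le\xi_{\rm loc}\le\xi_{\rm glob}$.

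### B. The decoupling cost

For disjoint regions $H$ and $O$, let $g(H|O)$ be the smallest $g\ge0$ such that
$$
\rho_{HO}\ \ge\ e^{-g}\,\mu_H\otimes\rho_O \tag{1}
$$
for some state $\mu_H$. It is infinite if no such $g$ exists. This cost vanishes for product states, and it cannot increase under separate channels on $H$ and $O$. For a classical distribution, $e^{-g}=\sum_{s_H}\min_{s_O}P(s_H|s_O)$ is Doeblin's coefficient, the weight common to all conditional distributions on $H$.

We call the family **noisy** if there is a finite $\gamma$ with
$$
g(x|\bar x)\le\gamma\qquad\text{for all sites }x\text{ and all }n. \tag{2}
$$
Suppose that every site of an arbitrary state passes through a channel $(1-\kappa)\mathcal N+\kappa\,\mu\operatorname{Tr}$, where $\mathcal N$ is any on-site channel and $\kappa>0$. The output then satisfies Eq. (2) with $\gamma=\log(1/\kappa)$. This covers depolarizing, erasure and reset noise. It also covers classical spin flips of probability $0<p\le1/2$, with $\kappa=2p$.

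Iterating Eq. (2) gives $g(H|O)\le\gamma|H|$. Our second condition asks only that this volume law be beaten when $H$ is surrounded by a collar of comparable size. Define
$$
g_k=\sup_{n>k}\ \max_{J}\ \min_{H}\ g(H|\bar J),
\qquad
\lambda=\liminf_{k\to\infty}\frac{g_k}{m^k}, \tag{3}
$$
where $J$ runs over level-$(k+1)$ blocks and $H$ over the children of $J$. The collar $J\setminus H$ is traced out.

We call $\lambda$ the **order density**, and say that the family has *extensive long-range order* if $\lambda>0$. A noisy mixture of the all-up and all-down states is an example: the exterior selects between two distributions on $H$ whose overlap is exponentially small in $|H|$.

### C. Relation to the ideal RG

For $b\ge3$, a state prepared from a product state by a finite-depth local channel circuit has $\lambda=0$. Indeed, a large interior child is uncorrelated with $\bar J$.

The cost is also controlled by the ideal renormalization group (RG) of Refs. [1,14], in which $\rho$ is recovered from each renormalized state by layers of local channels. Group the RG steps so that $b$ is large compared with the width of a causal cone, and take $H$ to be a central child of $J$. Follow the causal cones of $H$ and $\bar J$ up to the scale at which $H$ is one site. They remain disjoint and end on regions $X$ and $Y$, with $|X|=O(1)$.

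Monotonicity under channels then bounds $g(H|\bar J)$ by $g(X|Y)$ in the renormalized state. If the renormalized states satisfy Eq. (2) with a common constant, it follows that $g_k=O(1)$ and $\lambda=0$.

## III. From two-point to global conditional mutual information

Fix a region $C$. For $U\subset\bar C$, write
$$
F(U)=\mathcal I(U:C),\qquad \Sigma(U)=\sum_{x\in U}F(x).
$$
Our goal is to bound $F(U)$ in terms of the single-site values $F(x)$.

### A. Removing a hole

The idea is clearest when the cost vanishes. Let $H\subset J\subset U$, with $H$ uncorrelated with $\bar J$. The chain rule gives
$$
0\le F(U)-F(U\setminus H)\le I(H:\bar U)\le I(H:\bar J)=0 .
$$
Thus $H$ can be removed from $U$ for free. Repeating this at all scales leaves a fractal with a vanishing fraction of the sites, and only those sites have to be paid for. The next lemma allows a nonzero cost and keeps the error multiplicative.

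**Lemma 1.** *Let $H\subset J\subset U\subset\bar C$, and let $g=g(H|\bar J)$ be finite. Then*
$$
F(U)\le 8e^{g}\,\big[F(U\setminus H)+F(J)\big]. \tag{4}
$$

The case $H=J$ is a bound of the kind reviewed in Ref. [11]. We need the version in which only a marginal is bounded from below, and we prove it in App. A.

### B. Renormalizing the inequality

We now show that Eq. (4) for single sites reproduces itself for blocks, with a renormalized constant. For later use, we allow the hole to consist of several children.

**Lemma 2.** *Assume Eq. (2), and fix $1\le\ell<m$. Suppose that every level-$(k+1)$ block $J$ contains a union $H$ of $\ell$ children with $g(H|\bar J)\le g_k$. Define*
$$
u_0=\gamma+\log8,\qquad
u_{k+1}=\min\{mu_k,\ (m-\ell)u_k+g_k+\log8\}, \tag{5}
$$
*and $w_k=u_0+\dots+u_k$. Then, for every level-$k$ block $Q$ and every $U$ with $Q\subset U\subset\bar C$,*
$$
F(U)\le e^{u_k}F(U\setminus Q)+e^{2mw_k}\,\Sigma(Q). \tag{6}
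$$

*Proof.* For $k=0$, use Lemma 1 with $H=J=Q$. Suppose that Eq. (6) holds at level $k$. Removing $j$ distinct level-$k$ blocks with union $R\subset U$, one after another, gives
$$
F(U)\le e^{ju_k}F(U\setminus R)+e^{(j-1)u_k+2mw_k}\,\Sigma(R). \tag{7}
$$
Let $J\subset U$ be a level-$(k+1)$ block. If $u_{k+1}=mu_k$, then Eq. (7) with $R=J$ proves the claim.

Otherwise, apply Lemma 1 to the hole $H\subset J$. Bound $F(U\setminus H)$ by Eq. (7), removing the other $m-\ell$ children. Bound $F(J)$ by Eq. (7) with $U=R=J$, using $F(\emptyset)=0$. The result is
$$
F(U)\le e^{u_{k+1}}F(U\setminus J)+2\,e^{\,g_k+\log8+(m-1)u_k+2mw_k}\,\Sigma(J).
$$
In this case each of $\log2$, $g_k+\log8$ and $u_k$ is at most $u_{k+1}$. The last coefficient is therefore at most $e^{(m+1)u_{k+1}+2mw_k}\le e^{2mw_{k+1}}$. ∎

The flow in Eq. (5) is easy to control. Take $\ell=1$ and $g_k$ from Eq. (3). The sequence $a_k=u_k/m^k$ is nonincreasing, so it has a limit $a$. It also obeys
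$$
m\,a_{k+1}\le(m-1)a_k+\frac{g_k+\log8}{m^k}.
$$
Passing to the limit along a subsequence that realizes $\lambda$ gives $a\le\lambda$. Hence
$$
\lim_{k\to\infty}\frac{w_k}{m^k}=\frac{ma}{m-1}\le2\lambda. \tag{8}
$$
The noise constant $\gamma$ has dropped out of this bound. This is why arbitrarily weak noise suffices.

Finally, let $A$ and $C$ be disjoint, each a union of at most $j$ level-$k$ blocks. Apply Eq. (7) to $A$ with $C$ fixed, and then to $C$ with each site $x\in A$ fixed. This gives
$$
\mathcal I(A:C)\le e^{2(j+2m)w_k}\sum_{x\in A}\sum_{y\in C}\mathcal I(x:y). \tag{9}
$$

### C. Equality of Markov lengths in one dimension

**Theorem 1.** *Let $d=1$, let the family be noisy, and let $\xi>0$ satisfy $12b\lambda\xi<1$. There is a finite $K$, depending only on $b$, $\gamma$, $(g_k)$ and $\xi$, with the following property. If a state of the family obeys $\mathcal I(x:y)\le Me^{-|x-y|/\xi}$ for all $x\ne y$, then*
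$$
\mathcal I(A:C)\le jKM\,e^{-\operatorname{dist}(A,C)/\xi} \tag{10}
$$
*whenever $A$ is a union of $j$ intervals and $C$ is disjoint from $A$. In particular,*
$$
\xi_{\rm pair}=\xi_{\rm loc}=\xi_{\rm glob}
$$
*if $\lambda=0$, and more generally if $12b\lambda\,\xi_{\rm pair}<1$.*

*Proof.* Equation (9) is not enough, because the regions may be much longer than the buffer. We instead use small blocks near the buffer and large blocks far from it. Large weights then multiply only very small two-point terms.

*Step 1: A weighted bound.—* Let $U\ne V$ be an interval or the complement of an interval, disjoint from $C$. Write $\delta_U(x)=\operatorname{dist}(x,\bar U)$. Each value of $\delta_U$ occurs at most twice in $U$.

Call a level-$k$ block admissible if its distance from $\bar U$ is at least $b^k$. Every site of $U$ is admissible, so the maximal admissible blocks partition $U$. The parent of a maximal block is not admissible. Thus all sites of a maximal level-$k$ block have $\delta_U<2b^{k+1}$, and there are at most $4b$ maximal blocks at each level.

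Remove these blocks in order of increasing level, using Eq. (6). A site $x$ in a level-$k$ block receives a weight of at most $e^{4bw_k+2bw_k}$, and it has $\delta_U(x)\ge b^k$. Therefore
$$
\mathcal I(U:C)\le\sum_{x\in U}e^{W(\delta_U(x))}\,\mathcal I(x:C),
\qquad W(t)=6b\,w_{\lfloor\log_bt\rfloor}. \tag{11}
$$
By Eq. (8), $\limsup_{t\to\infty}W(t)/t\le12b\lambda<1/\xi$.

*Step 2: One interval.—* Let $A$ be an interval and $\operatorname{dist}(A,C)\ge r$. By monotonicity, we may take $C$ to contain every site at distance at least $r$ from $A$. Then $C$ is the complement of an interval. Applying Eq. (11) first to $A$ and then to $C$ gives
$$
\mathcal I(A:C)\le\sum_{x\in A}\sum_{y\in C}e^{W(\delta_A(x))+W(\delta_C(y))}\,\mathcal I(x:y). \tag{12}
$$
Suppose that $y$ lies to the right of $A$, and let $x_0$ be the right endpoint of $A$. Then $\delta_A(x)\le x_0+1-x$ and $\delta_C(y)=y-(x_0+r-1)$. Hence
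$$
|x-y|\ge r+(\delta_A(x)-1)+(\delta_C(y)-1).
$$
The same holds when $y$ lies to the left. Substituting the two-point bound gives $\mathcal I(A:C)\le KMe^{-r/\xi}$, with
$$
K=\Big(2\sum_{t\ge1}e^{W(t)-(t-1)/\xi}\Big)^2<\infty .
$$

*Step 3: Several intervals.—* Let $r=\operatorname{dist}(A,C)$. The sites at distance at least $r$ from $C$ form maximal intervals, any two of which are separated by a site of $C$. Let $A_1,\dots,A_{j'}$ be those that meet $A$, so that $j'\le j$. The chain rule and SSA give
$$
\mathcal I(A:C)\le\mathcal I(A_1\cdots A_{j'}:C)\le\sum_{i=1}^{j'}\mathcal I(A_i:CA_{i+1}\cdots A_{j'}).
$$
Each term involves regions at distance at least $r$, so Step 2 proves Eq. (10).

If $\xi_{\rm pair}$ is finite, letting $\xi$ decrease to it gives $\xi_{\rm glob}\le\xi_{\rm pair}$. If it is infinite, so are the other two lengths. ∎

Since Eq. (10) is linear in $M$, the theorem also applies when Markov lengths are defined with prefactors polynomial in $N$. Taking $C=\bar A$ shows that, under the same hypotheses, exponential decay of the two-point CMI implies an area law for the mutual information.

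### D. Higher dimensions

**Theorem 2.** *Let the family be noisy with $\lambda=0$, in any dimension, and fix $\beta>0$. Uniformly over regions with $\operatorname{dist}(A,C)\ge\beta L$,*
$$
\mathcal I(A:C)\le e^{o(N)}\,\epsilon_{\rm pair}(\beta L/2). \tag{13}
$$
*In particular, if $\epsilon_{\rm pair}(r)\le Me^{-cr^d}$ with $c>0$, then $\mathcal I(A:C)\to0$.*

*Proof.* Fix $i\ge1$ with $b^{-i}\le\beta/4$. Enlarge $A$ and $C$ to the unions of the level-$(n-i)$ blocks that they meet. The enlarged regions contain at most $m^i$ blocks each and remain at distance at least $\beta L/2$. Now use Eq. (9). Its sum has at most $N^2$ terms, and $w_{n-i}=o(N)$ by Eq. (8). ∎

The general sufficient condition is thus a volume law. One dimension is special because a volume law is then ordinary exponential decay.

## IV. Optimality on trees

### A. The models

Let $b$ be even and write $m=2q$, with $q\ge2$. Split the children of every block into two *groups* of $q$, in the same way for all blocks.

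Each block carries a hidden spin $s=\pm1$. It draws $(s_1,s_2)$ uniformly subject to $s_1s_2=s$ and passes $s_i$ to every child in group $i$. The block $V$ has spin $+1$, so all level-$(n-1)$ blocks carry the same unbiased spin $\eta$. Finally, each site is flipped independently with probability $p$. The SSB–SWSSB tree of Ref. [1] is the case $d=1$, $b=6$, with two consecutive triples as the groups.

Each $s_i$ alone is independent of $s$. A whole group $H$ of a block $J$ is therefore independent of $\bar J$:
$$
g(H|\bar J)=0. \tag{14}
$$
In particular, $\lambda=0$ for every $p$.

Let $P_k^\pm$ be the distribution of the observed spins in a level-$k$ block whose hidden spin is $\pm1$. Define the overlap, the decoding threshold and an exponent by
$$
Z_k=\sum_y\sqrt{P_k^+(y)P_k^-(y)},\qquad
p_*=\sup\{p\le\tfrac12:Z_k\to0\},\qquad
\theta=\log_bq=d-\log_b2 .
$$

**Theorem 3.** *For these trees $p_*>0$, and the following hold with positive constants depending only on $b$, $d$ and $p$.*

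*(i) If $0<p<1/2$, then $\mathcal I(x:y)\ge e^{-c_1L^\theta}$ for all $x,y$ in different level-$(n-1)$ blocks.*

*(ii) If $0\le p<p_*$, then $\epsilon_{\rm loc}(r)\le c_2e^{-c_3r^\theta}$.*

*(iii) Let $0\le p<p_*$. Suppose that $A$ and $C$ each contain a level-$(n-1)$ block, and that $B$ meets at most one group of each such block. Then $I(A:C|B)\ge\log2-o(1)$.*

We prove (i) here. Parts (ii) and (iii), and the positivity of $p_*$, follow from decoding estimates given in App. B.

*Proof of (i).* Let $A$ and $C$ be the two groups of $V$, so that $\mathcal I(A:C)=I(A:C)$.

*Step 1: The two halves are correlated.—* In a level-$(n-1)$ block, choose one child from each group, and continue recursively. This selects $2^{n-1}$ sites whose product, before the noise, is $\eta$. Take one such product in $A$ and one in $C$. After the noise, both are unbiased and their correlation is $(1-2p)^{2^n}$. Pinsker's inequality gives
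$$
I(A:C)\ge\tfrac12(1-2p)^{2^{n+1}}\ge e^{-O(q^n)}.
$$

*Step 2: Passing to two sites.—* By Eq. (14), Lemma 2 applies with $\ell=q$ and $g_k=0$. Then $u_{k+1}\le qu_k+\log8$, so $w_{n-1}=O(q^n)$.

The distribution is invariant under permuting the children within a group, exchanging the two groups of a block, and permuting the level-$(n-1)$ blocks. Hence $\mathcal I(x:y)$ is the same for all pairs in different level-$(n-1)$ blocks. Equation (9) yields
$$
\mathcal I(x:y)\ge N^{-2}e^{-O(q^n)}\,I(A:C)\ge e^{-O(q^n)}.
$$
Since $q^n=L^\theta$, this is the claim. ∎

Applying (i) to opposite corners of the smallest system with $L>r$ shows that (ii) is sharp. For $0<p<p_*$, both $\epsilon_{\rm pair}(r)$ and $\epsilon_{\rm loc}(r)$ are $\exp[-\Theta(r^\theta)]$ as $r\to\infty$.

### B. The SSB–SWSSB tree

For $d=1$ and $b=6$ we have $\theta=\log_63\approx0.613$. Part (i) gives $\xi_{\rm pair}=\infty$ at every $0<p<1/2$. The local Markov length is therefore infinite on both sides of the transition, although it vanishes at $p=0$.

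For $0<p<p_*$, the end-to-end CMI studied numerically in Ref. [1] obeys
$$
\mathrm{CMI}(p;N,N-2)=\mathcal I(1:N)=\exp\!\big[-\Theta(N^{\log_63})\big]. \tag{15}
$$
The estimate in App. B gives $p_*>0.146$. The numerics of Ref. [1] place the transition near $0.28$.

### C. Zero local Markov length for $d\ge2$

In any dimension, choose an even $b\ge8$ with $(b-2)^d\ge b^d/2$. All children that touch the boundary of a block can then be placed in its first group.

Let $A$ be an interior level-$(n-1)$ block, $B$ the shell of width $L/b^2$ around it, and $C$ the rest. The shell meets only first groups, so part (iii) gives $I(A:C|B)\ge\log2-o(1)$ for all $p<p_*$.

If $d\ge2$, then $\theta\ge d-\frac13>1$, and part (ii) gives $\xi_{\rm loc}=0$ throughout the same range of $p$. On the square lattice, $b=8$ gives $\theta=5/3$. These states realize what Theorem 1 forbids on a chain. Moreover, $\theta\to d$ as $b\to\infty$, so the exponent $d$ in Theorem 2 cannot be lowered in any dimension.

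## V. The role of long-range order

The noiseless tree shows that Theorem 1 needs noise. We now show that it also needs the condition on $\lambda$.

Take $d=1$ and $b=3$, and let $A$, $B$, $C$ be the three thirds of the chain. Draw a hidden spin $\eta$ that equals $-1$ with probability $f$. Let the spins in $A\cup C$ be copies of $\eta$, flipped independently with probability $0<p<1/2$. Let the spins in $B$ be independent and unbiased. This family is noisy.

Put $z=2\sqrt{p(1-p)}$. Any $j$ noisy copies of $\eta$ have overlap $z^j$, so Eqs. (B1)–(B3) give
$$
\mathcal I(x:y)\le z^{2N/3-2},\qquad
\epsilon_{\rm loc}(r)\le z^{r/3-1},\qquad
I(A:C|B)\ge h_2(f)-2z^{N/3}, \tag{16}
$$
where $h_2$ is the binary entropy. For the second bound, a site of $B$ contributes nothing, and any other site has at least $r/3-1$ further copies at distance less than $r$.

For $f=1/2$, both local lengths are finite while $\xi_{\rm glob}=\infty$. In particular, $\xi_{\rm pair}\le3/[2\log(1/z)]$.

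We can also bound $\lambda$. Every conditional distribution on a block $H$ is a mixture of the two distributions $P^\pm$ at fixed $\eta$. By the Cauchy–Schwarz inequality,
$$
e^{-g(H|\bar J)}\ge\sum\min(P^+,P^-)\ge\tfrac12\Big(\sum\sqrt{P^+P^-}\Big)^2\ge\tfrac12z^{2|H|}.
$$
Hence $\lambda\le2\log(1/z)$ and $\lambda\xi_{\rm pair}\le3$. For $b=3$, Theorem 1 forbids a separation of the lengths when $\lambda\xi_{\rm pair}<1/36$. That threshold is therefore correct up to a constant factor. Taking $p\to1/2$ shows that an arbitrarily small order density can separate the lengths.

The example also explains why we use a worst-case cost. For $f=e^{-\sqrt N}$, the mutual information between any two disjoint regions is at most $h_2(f)$, which decays faster than every power of $N$. Nevertheless, Eq. (16) still gives $\xi_{\rm loc}<\infty$ and $\xi_{\rm glob}=\infty$.

| State | $d$ | Noisy | $\lambda$ | $\epsilon_{\rm loc}(r)$ |
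|---|---|---|---|---|
| SSB–SWSSB tree, $p=0$ | 1 | no | $0$ | $0$ for $r\ge6$ |
| SSB–SWSSB tree, $0<p<p_*$ | 1 | yes | $0$ | $\exp[-\Theta(r^{\log_63})]$ |
| Ordered chain, $f=1/2$ | 1 | yes | $>0$ | $\le z^{r/3-1}$ |
| Square-lattice tree, $0<p<p_*$ | 2 | yes | $0$ | $\exp[-\Theta(r^{5/3})]$ |

*Table I. Four families with CMI at least $\log2-o(1)$ across a macroscopic buffer. Each gives up exactly one of the following: noise, finite local Markov length, $\lambda=0$, and $d=1$.*

## VI. Conclusion and Outlook

We asked whether a noisy state can have a finite local Markov length together with long-range global CMI. In one dimension this requires extensive long-range order. Without such order, the two-point CMI determines the Markov length of every tripartition of the chain. The SSB–SWSSB tree keeps its global CMI under noise by developing a stretched-exponential local tail. In higher dimensions the corresponding tail can decay faster than any exponential, and the obstruction disappears.

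Three questions remain open. First, the ordered chain of Sec. V is inhomogeneous. We do not know whether a noisy translation-invariant chain can separate the local and global lengths.

Second, the trees of Sec. IV C have $\lambda=0$, but their large blocks are correlated at distances comparable to their size. It would be interesting to decide whether exponential clustering of large regions restores the equivalence for $d\ge2$.

Third, our weights can grow faster than any power, so the bounds say little about algebraic decay. Relating the two-point and global CMI at the critical point of the tree will need a different argument.

## Appendix A: Proof of Lemma 1

Let $\mathcal A_R$ denote the operators that act as the identity outside $R$.

*Step 1: The CMI as an integral of squared distances.—* We first derive the finite-dimensional form of Kosaki's formula [13]. Put $\sigma=\rho_{\bar C}\otimes\rho_C$, whose support contains that of $\rho$. For $t>0$, define a seminorm and a quadratic functional on all operators by
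$$
\|X\|_t^2=\operatorname{Tr}\rho X^\dagger X+t\operatorname{Tr}\sigma XX^\dagger,
\qquad
\Psi_t(X)=2\operatorname{Re}\operatorname{Tr}\rho X-\|X\|_t^2 .
$$
Diagonalize $\rho=\sum_ir_i|\psi_i\rangle\langle\psi_i|$ and $\sigma=\sum_js_j|\phi_j\rangle\langle\phi_j|$. In the components $X_{ji}=\langle\phi_j|X|\psi_i\rangle$,
$$
\Psi_t(X)=\sum_{i,j}\Big[2r_i\operatorname{Re}\big(X_{ji}\langle\psi_i|\phi_j\rangle\big)-(r_i+ts_j)|X_{ji}|^2\Big].
$$
Completing the squares gives an operator $X_t$ such that
$$
\Psi_t(X)=\Phi_t-\|X-X_t\|_t^2,
\qquad
\Phi_t=\sum_{i:\,r_i>0}\ \sum_j\frac{r_i^2\,|\langle\psi_i|\phi_j\rangle|^2}{r_i+ts_j}.
$$
The weights $r_i|\langle\psi_i|\phi_j\rangle|^2$ sum to one and vanish when $s_j=0$. For $r,s>0$ we have $\int_0^\infty\big(\frac r{r+ts}-\frac1{1+t}\big)\frac{dt}t=\log\frac rs$. Hence the relative entropy is
$$
D(\rho\|\sigma)=\int_0^\infty\Big(\max_X\Psi_t(X)-\frac1{1+t}\Big)\frac{dt}t .
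$$
For $R\subset\bar C$, the restriction of $\Psi_t$ to $\mathcal A_{\bar R}$ is the same functional for the marginals $\rho_{\bar R}$ and $\sigma_{\bar R}$. Also,
$$
D(\rho\|\sigma)-D(\rho_{\bar R}\|\sigma_{\bar R})=I(\bar C:C)-I(\bar C\setminus R:C)=F(R).
$$
Subtracting the two integral formulas gives
$$
F(R)=\int_0^\infty\min_{Y\in\mathcal A_{\bar R}}\|X_t-Y\|_t^2\ \frac{dt}t . \tag{A1}
$$
The same operator $X_t$ serves for every $R$.

*Step 2: Averaging over the hole.—* Let $\mu_H$ realize Eq. (1) with $O=\bar J$. Since $C\subset\bar J$, we can trace $C$ out of that inequality and then tensor with $\rho_C$. This gives
$$
\sigma_{H\bar J}\ge e^{-g}\mu_H\otimes\sigma_{\bar J},
$$
with the same $\mu_H$.

The map $\mathbb E(T)=\mathbb 1_H\otimes\operatorname{Tr}_H(\mu_HT)$ is unital and completely positive, so $\mathbb E(T)^\dagger\mathbb E(T)\le\mathbb E(T^\dagger T)$. For $T\in\mathcal A_{H\cup\bar J}$, it follows that
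$$
\operatorname{Tr}\rho\,\mathbb E(T)^\dagger\mathbb E(T)
\le\operatorname{Tr}(\mu_H\otimes\rho_{\bar J})\,T^\dagger T
\le e^{g}\operatorname{Tr}\rho\,T^\dagger T .
$$
The same argument applies to $\sigma$ and $TT^\dagger$. Therefore
$$
\|\mathbb E(T)\|_t\le e^{g/2}\|T\|_t\qquad\text{for }T\in\mathcal A_{H\cup\bar J}. \tag{A2}
$$

*Step 3: Combining two approximations.—* Let $Y_1\in\mathcal A_{\bar U\cup H}$ and $Y_2\in\mathcal A_{\bar J}$ be minimizers in Eq. (A1) for $R=U\setminus H$ and $R=J$, respectively. Write $\Delta_i=\|X_t-Y_i\|_t$.

Since $\bar U\subset\bar J$, both operators belong to $\mathcal A_{H\cup\bar J}$. Moreover, $\mathbb E(Y_1)\in\mathcal A_{\bar U}$ and $\mathbb E(Y_2)=Y_2$. By Eq. (A2),
$$
\|X_t-\mathbb E(Y_1)\|_t
\le\Delta_2+\|\mathbb E(Y_2-Y_1)\|_t
\le\Delta_2+e^{g/2}(\Delta_1+\Delta_2).
$$
The square of the right side is at most $8e^g(\Delta_1^2+\Delta_2^2)$. Using $\mathbb E(Y_1)$ as a trial operator for $R=U$ and integrating against $dt/t$ proves Eq. (4). ∎

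## Appendix B: Decoding estimates

### 1. Three classical bounds

Write $S$ for the Shannon entropy. Let $s$ be a hidden spin with any prior, and let $Y$ be an observation whose two conditional distributions have overlap $Z$. Averaging the inequality $h_2(x)\le2\sqrt{x(1-x)}$ over $Y$ gives
$$
S(s|Y)\le2\sqrt{P(s=+1)P(s=-1)}\;Z\le Z. \tag{B1}
$$
Next, the chain rule gives
$$
I(A:C|B)+I(s:C|AB)=I(s:C|B)+I(A:C|Bs).
$$
Since $0\le I(s:C|AB)\le S(s|AB)$, we obtain
$$
I(A:C|B)\ge S(s|B)-S(s|BC)-S(s|AB), \tag{B2}
$$
$$
I(A:C|B)\le S(s|B)\qquad\text{if }I(A:C|Bs)=0. \tag{B3}
$$
The last bound is also used in Ref. [1].

### 2. Flow of the overlap

The $q$ children of a group are independent given their common spin, so the overlap of a group is $Z_k^q$. The parity step obeys Arıkan's bound [15], whose proof we recall. If $P_\pm$ and $P'_\pm$ are the conditional distributions of the two groups, then
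$$
4P_{k+1}^+P_{k+1}^-=P_+P_-\big(P_+'^2+P_-'^2\big)+P'_+P'_-\big(P_+^2+P_-^2\big).
$$
Bounding the square root by the sum of the four square roots and summing over configurations gives
$$
Z_{k+1}\le2Z_k^q,\qquad Z_0=2\sqrt{p(1-p)} .
$$
Thus $\zeta_k=2^{1/(q-1)}Z_k$ satisfies $\zeta_{k+1}\le\zeta_k^q$. Since $\zeta_0<1$ for small $p$, we have $p_*>0$. For $q=3$, the condition $\zeta_0<1$ reads $p(1-p)<1/8$, which gives $p_*>0.146$.

Additional noise can only increase an overlap, so $Z_k\to0$ for every $p<p_*$. Some $\zeta_k$ is then less than one, and iterating from that level gives
$$
Z_k\le c\,e^{-c'q^k} \tag{B4}
$$
with positive constants $c$ and $c'$.

### 3. Proof of Theorem 3(ii)

For $r<b$, use the trivial bound $\log2$. Otherwise put $k=\lfloor\log_br\rfloor\ge1$. Let $C$ be nonempty and at distance at least $r$ from $x$.

The level-$k$ block $Q$ containing $x$ is disjoint from $C$. Given its hidden spin $s=s_1s_2$, it is independent of $\bar Q$. Since $q\ge2$, the set $Q\setminus x$ contains a complete child from each group. Equations (B3) and (B1) therefore give
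$$
\mathcal I(x:C)\le S(s|Q\setminus x)\le S(s_1|Q\setminus x)+S(s_2|Q\setminus x)\le2Z_{k-1}.
$$
The claim follows from Eq. (B4) and $q^{k-1}\ge r^\theta/q^2$. ∎

### 4. Proof of Theorem 3(iii)

Given $\eta$, the level-$(n-1)$ blocks are independent. Within each of them, the distribution of a single group does not depend on $\eta$. Hence $B$ is independent of $\eta$, and $S(\eta|B)=\log2$.

Both $A$ and $C$ contain a complete block whose hidden spin is $\eta$. Equations (B1) and (B2) give
$$
I(A:C|B)\ge\log2-2Z_{n-1},
$$
and $Z_{n-1}\to0$ for $p<p_*$. ∎
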